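# How Often Must the Anchor Move? Nearly Tight Bounds for Anchored Extragradient Methods under an Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study anchored extragradient methods on $L$-smooth convex-concave problems satisfying $\|\nabla\mathcal L(z)\|\ge\sigma\|z-z^\star\|$, with $\kappa=L/\sigma$. Step sizes are at most $1/L$, and anchor coefficients are arbitrary in $[0,1]$. A run is divided into rounds, during which the anchor may move freely along the gradients computed in earlier rounds. We show that $K$ rounds of $n$ iterations can reduce the distance to the solution by the factor $(C\kappa^2/n^2)^K$. For each $\delta\in(0,1)$, large $\kappa$, and $\kappa\le n\le\kappa^{2-\delta}$, we construct a problem on which no such run beats $(c_\delta(\kappa/n)^{2+\delta})^K$. Hence, for large $\kappa$, the optimal complexity $\mathcal O(\kappa\log(1/\varepsilon))$ requires $\Omega(\log(1/\varepsilon))$ rounds. The adaptive method MA⁴EG can need $\kappa^{2-\delta}\log(1/\varepsilon)$ iterations at high accuracy.

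## 1 Introduction

Let $\mathcal L$ be smooth and convex-concave, and let $F=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$ be the saddle operator of

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\mathcal L(x,y).$$

The method MA⁴EG (Anonymous, 2026) has an $\mathcal O(1/k^2)$ rate for $\|F\|^2$ and converges linearly under strong convexity-concavity. It achieves both by adapting its anchor coefficient. It never restarts, and the number of times its anchor moves is bounded independently of the target accuracy.

Restarts also give fast linear convergence under the weaker error bound

$$\|F(z)\|\ge\sigma\|z-z^\star\|\qquad\text{for all }z.\tag{1}$$

The first experiment of Anonymous (2026) satisfies (1) without being strongly convex-concave. Can an adaptive anchor coefficient replace restarts here too? If it cannot, how many new anchors are needed?

**Contributions.** We answer both questions for step sizes at most $1/L$, under the span condition of Section 1.1. One round of $n$ iterations can gain a factor of order $(\kappa/n)^2$, as Algorithm 1 shows. Our main result is that the exponent 2 cannot be improved for $\kappa\le n\le\kappa^{2-\delta}$, over any number of rounds. The lower bound holds even if all coefficients are chosen with full knowledge of the objective.

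> **Algorithm 1** (inputs: $z^\circ$, $L$, $K$, and $n\ge2$)
>
> Set $a=z^\circ$, $h=1/(2L)$, and $n_1=\lceil n/2\rceil$. Repeat $K$ times:
>
> 1. Set $z_0=a$.
> 2. For $k=0,\dots,n-1$, set $\mu_k=\big[\tfrac2{k+1}-\tfrac2{n_1+1}\big]_+$, $\beta_k=\tfrac{\mu_k}{1+\mu_k}$, and
> $$y_k=(1-\beta_k)(z_k-hF(z_k))+\beta_ka,\qquad z_{k+1}=(1-\beta_k)z_k+\beta_ka-hF(y_k).$$
> 3. Replace $a$ by the average of $y_{n_1},\dots,y_{n-1}$.
>
> Output $\hat z=a$.

### 1.1 Preliminaries and Notation

A *problem with condition number $\kappa$* consists of an initial point $z^\circ$ and a convex-concave $\mathcal L$ whose saddle operator is $L$-Lipschitz, vanishes at $z^\star$, and satisfies (1) with $\sigma=L/\kappa$. Its saddle point is therefore unique. Unmarked norms are Euclidean, and $[t]_+=\max\{t,0\}$.

An *anchored iteration* is

$$\bar z_k=(1-\beta_k)z_k+\beta_ka_k,\qquad y_k=\bar z_k-h_k\widetilde F_k,\qquad z_{k+1}=\bar z_k-h_kF(y_k),\tag{2}$$

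with $\beta_k\in[0,1]$ and $h_k\in(0,1/L]$. The *query points* are $z_0,y_0,z_1,y_1,\dots$. The vector $\widetilde F_k$ is any convex combination of $0$ and the values of $F$ at query points preceding $y_k$. Appendix A lists methods of this form.

A *round* is a starting point followed by finitely many iterations, possibly none. Its first and last iterates count as query points. Put

$$\mathcal A_i=z^\circ+\operatorname{span}\{F(z):z\text{ is a query point of the first }i\text{ rounds}\}.$$

In a *$K$-round run*, the starting point and all anchors of round $i$ lie in $\mathcal A_{i-1}$, and the output $\hat z$ lies in $\mathcal A_K$. The anchor may change at every iteration.

The run *reaches accuracy $\varepsilon$* if $\|\hat z-z^\star\|\le\varepsilon\|z^\circ-z^\star\|$. Let $N^\star(K,\kappa,\varepsilon)$ be the least $N$ such that every problem with condition number $\kappa$ admits a $K$-round run that reaches accuracy $\varepsilon$ in at most $N$ iterations in total.

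### 1.2 Prior Work

**Anchoring and moving anchors.** Anchoring originates with Halpern (1967). Yoon & Ryu (2021) and Lee & Kim (2021) used it to accelerate extragradient methods. The coefficient of MA⁴EG follows the adaptive rule of Suh et al. (2023). Alcala et al. (2023) and Sun et al. (2026) prove upper bounds for anchors that move at every iteration. We ask how much movement is necessary.

**Error bounds and restarts.** The extragradient method converges linearly under an error bound (Tseng, 1995), with complexity $\mathcal O(\kappa^2\log(1/\varepsilon))$. Restarted averaging (Applegate et al., 2023) and restarted Halpern iteration (Lu & Yang, 2024) attain the optimal linear dependence on the condition number for linear programs. Their analyses gain a factor of order $\kappa/n$ from an epoch of length $n$. Under (1), Algorithm 1 gains the square of this factor.

**Lower bounds.** The closest result is that of Applegate et al. (2023), who show that the last and average iterates of the unrestarted primal-dual hybrid gradient method are suboptimal. Shehu (2026) proves limitations of prescribed anchor schedules on rotations and contractions. Our bound covers all coefficient sequences and quantifies the value of each new anchor. Its outer structure is the classical chain argument (Nesterov, 2004), with one link exposed per round as in Arjevani & Shamir (2015). The new ingredient is a link that withstands $n$ anchored iterations.

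## 2 The Value of One Round

**Theorem 1 (Lower bound).** *For each $\delta\in(0,1)$ there are $c_\delta\in(0,1/2)$ and $\kappa_\delta$ with the following property. Let $\kappa\ge\kappa_\delta$, $\kappa\le n\le\kappa^{2-\delta}$, and $K\ge1$. There is a finite-dimensional problem with condition number $\kappa$ on which every $K$-round run with at most $n$ iterations per round satisfies*

$$\|\hat z-z^\star\|\ge\Big[c_\delta\Big(\frac\kappa n\Big)^{2+\delta}\Big]^K\|z^\circ-z^\star\|.$$

**Theorem 2 (Upper bound).** *There is an absolute constant $C$ such that, on every problem with condition number $\kappa$, Algorithm 1 satisfies*

$$\|\hat z-z^\star\|\le\Big[C\Big(\frac\kappa n\Big)^2\Big]^K\|z^\circ-z^\star\|.$$

**Corollary 1 (Rounds versus iterations).**

*(a) For fixed $K\ge1$ and $t>0$, as $\kappa\to\infty$,*

$$N^\star(K,\kappa,\kappa^{-t})=\kappa^{\min\{1+t/(2K),\,2\}+o(1)}.$$

*(b) For every $A>0$ there is $c_A>0$ such that, for all large $\kappa$ and all $\varepsilon\le1/2$,*

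$$N^\star(K,\kappa,\varepsilon)\le A\kappa\log(1/\varepsilon)\quad\Longrightarrow\quad K\ge c_A\log(1/\varepsilon).$$

*Conversely, $K=\lceil\log(1/\varepsilon)\rceil$ gives $N^\star=\mathcal O(\kappa\log(1/\varepsilon))$.*

**Corollary 2 (MA⁴EG).** *Fix $\delta\in(0,1)$ and the parameter $\gamma>1$ of MA⁴EG. For all large $\kappa$ and all $\varepsilon\le\kappa^{-20}$, there is a problem with condition number $\kappa$ on which MA⁴EG needs at least $\kappa^{2-\delta}\log(1/\varepsilon)$ iterations to reach accuracy $\varepsilon$. This holds for every choice of its other parameters, including the initial step size.*

### 2.1 Discussion

Consider a method (2) with $a_0=z_0=z^\circ$ whose anchors lie in $z^\circ$ plus the span of the operator values seen so far. Begin a new round whenever the anchor leaves the affine hull of its predecessors. Corollary 1(b) then says that optimal complexity requires $\Omega(\log(1/\varepsilon))$ *affinely independent* anchors. Under strong convexity-concavity, a single anchor suffices.

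By (1), the distance lower bounds also bound the gradient norm from below. The hard problem depends on $\kappa$, $n$, and $K$, and its dimension is not bounded.

Theorem 1 does not cover momentum terms. It also excludes long steps, which can accelerate extragradient on bilinear problems (Wu et al., 2026). Corollary 2 needs no step-size assumption, because MA⁴EG's own rule enforces the cap on our example after one iteration.

### 2.2 Proof Outline

*Proof of Theorem 1 (outline).* The problem is a chain of stages of geometrically decreasing size. Each stage stays at rest until the preceding one is nearly zero. Let $T\approx n/\kappa$ be the total step length of a round. In this outline we ignore small powers of $T$.

To bring a stage of size 1 near zero, the run must move a scalar signal through more than $T$ thresholds, spaced about $T^{-2}$ apart. Each threshold drives its own undamped oscillator, which we call a *tape*. A tape ends nearly empty only if the signal stays near its threshold for a constant amount of time. A smoothing filter prevents the run from evading this by varying $\beta_k$ rapidly.

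There is too little time to pause at every threshold, so the stage keeps a norm of about $\sqrt T\cdot T^{-2}$. This is enough to hold in place a next stage smaller by a further factor $\sqrt T$. Successive stages therefore differ in size by about $T^{-2}$, and each round exposes only one of them. □

## 3 The Hard Instance

**Parameters.** Take $\sigma=1/2$, $L=\kappa/2$, and $\eta=1/L$. Fix an integer $p\ge2+6/\delta$. Here and in Appendices B.1–B.3, the constants $c$, $C$, and those in $\mathcal O(\cdot)$ depend only on $p$. With $\Omega_0(p)$ a sufficiently large integer, set

$$\Omega=\max\{\Omega_0,\lceil(n\eta)^{1/(p-2)}\rceil\},\qquad T=\Omega^{p-2},\qquad M=\Omega T,\qquad\alpha=\tfrac1{20},$$

$$\rho=\Omega^{-p},\qquad\lambda=\rho^2,\qquad s=M\lambda=\rho/\Omega,\qquad s_j=s+j\lambda\quad(1\le j\le M),$$

$$\theta=\frac{\alpha\lambda}\Omega,\qquad r=\frac{\theta\sqrt T}\Omega,\qquad q=\frac r{100\sqrt T}=\frac{\Omega^{-2p-2}}{2000},\qquad B=\frac{1+\alpha\rho}{1-q/\sqrt T}.$$

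Since $\Omega\le C(n/\kappa)^{1/(p-2)}$, we have $\Omega^{p+1}\le C\kappa^{1-\delta/2}$. Thus, for large $\kappa$,

$$n\eta\le T,\qquad\eta\le\rho/\Omega,\qquad\eta T\Omega^2\le1/\Omega,\qquad q\ge c(\kappa/n)^{2+\delta}.\tag{3}$$

**Tapes.** Let $H$ be the space of real trigonometric polynomials of period $4T$ whose angular frequencies have absolute value in $[1,2\Omega]$. Give it the inner product of $L^2[0,4T]$. Differentiation $S$ is skew-symmetric on $H$ and satisfies $\|u\|\le\|Su\|\le2\Omega\|u\|$. The map $e^{-tS}$ is translation by $t$. Bernstein's inequality for trigonometric polynomials and Cauchy–Schwarz give

$$\|Su\|_\infty\le2\Omega\|u\|_\infty,\qquad\|u\|_\infty\le\sqrt\Omega\,\|u\|.\tag{4}$$

Fix an even real Schwartz function $V$ whose transform $\int V(t)e^{-i\nu t}dt$ takes values in $[0,1]$, equals 1 for $|\nu|\le1$, and vanishes for $|\nu|\ge2$. Write $V_R(t)=RV(Rt)$, and let $v$ be the $4T$-periodization of $V_\Omega-V_1$. Then $v\in H$ is even, and

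$$\|v\|\le\sqrt\Omega,\qquad\|v\|_\infty\le\Omega,\qquad\|v\|_1\le2\|V\|_{L^1(\mathbb R)}.$$

**One stage.** A stage has variables $w=(\xi,\zeta,u)\in\mathbb R\times\mathbb R^{p+1}\times H^M$. The filter $\zeta$ has coordinates $0,\dots,p$. Let $Q$ be tridiagonal, with diagonal entries $3$ and adjacent entries $-1$. Then $I\preceq Q\preceq5I$, and $e^{-tQ}$ has positive entries for $t>0$.

Define $\psi_a$ by $\psi_a(0)=0$ and $\psi_a'(t)=\alpha\min\{[t]_+,a\}$. Put

$$\phi(w)=\tfrac12\xi^2+\tfrac12\langle\zeta,Q\zeta\rangle+\psi_\rho(\xi-\zeta_0)+\sum_{j=1}^M\Big[\psi_\lambda\Big(\zeta_p-s_j+\frac{\langle v,u_j\rangle}\Omega\Big)-\psi_\lambda(\zeta_p-s_j)\Big].$$

The *rest state* $w^\circ$ has $\xi=1$, $\zeta=\zeta^\circ:=\alpha\rho Q^{-1}e_0$, and $u_j=u^\circ:=-\theta S^{-1}v$ for every $j$.

**The chain.** Write $|w|=\max\{|\xi|,\|(\zeta,u)\|\}$, and define

$$f(w,\xi^+)=qB\big[\,|w|/\sqrt T-\xi^+-40q\,\big]_+.$$

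Let $\Lambda(X)=\min_{X'}\{f(X')+\frac12\|X-X'\|^2\}$ be its Moreau envelope. For $x=(w_0,\dots,w_{K-1},\xi_K)$, where $\xi_i$ is the first coordinate of $w_i$, set

$$\varphi(x)=\sum_{i=0}^{K-1}q^{2i}\Big[\phi\Big(\frac{w_i}{q^i}\Big)+\Lambda\Big(\frac{w_i}{q^i},\frac{\xi_{i+1}}{q^i}\Big)\Big]+\frac B2\xi_K^2.$$

Let $S$ act on every tape and be zero on the other coordinates. The hard problem is

$$\mathcal L(x,y)=\varphi(x)+\langle x,Sy\rangle-\varphi(y),\qquad z^\circ=(x^\circ,x^\circ),\qquad x^\circ=(w^\circ,qw^\circ,\dots,q^{K-1}w^\circ,q^K).\tag{5}$$

We have $1\le\|x^\circ\|\le2$. We regard $\xi_K$ as stage $K$, and say that a stage is *at rest* if it agrees with $x^\circ$.

Since $F(x,x)=(G(x),G(x))$ with $G=\nabla\varphi+S$, every run stays on the diagonal. We identify it with a run for $G$.

**Lemma 1.** *Problem (5) has condition number $\kappa$ and $z^\star=0$. If $i<K$, $|w_i|\ge rq^i$, and all later stages are at rest, then $G(x)$ vanishes on all later stages.*

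**Lemma 2.** *Let $i<K$, and consider a round of at most $n$ iterations. Suppose that stage $i$ is at rest in its starting point and in all its anchors, and that all operator values from earlier rounds vanish on stage $i$. Then $|w_i|\ge rq^i$ at every query point of the round.*

## 4 Conclusion

Under an error bound and with steps at most $1/L$, no rule for the anchor coefficient can replace the renewal of the anchor. For rounds of length between $\kappa$ and $\kappa^{2-\delta}$, the best gain per round has exponent exactly 2. We leave open whether the loss $\delta$ can be removed, and what the tradeoff becomes with unrestricted step sizes.

## A Algorithm Specifications

The following methods have the form (2) when their step sizes are at most $1/L$.

| Method | $\widetilde F_k$ |
|---|---|
| Extragradient ($\beta_k=0$), extra anchored gradient | $F(z_k)$ |
| Fast extragradient, MA⁴EG, Algorithm 1 | $(1-\beta_k)F(z_k)$ |
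| Popov ($\beta_k=0$), anchored Popov | $(1-\beta_k)F(y_{k-1})$ |
| Affine-Popov extension of MA⁴EG | $(1-\beta_k)$ times a convex combination of $F(z_k)$ and $F(y_{k-1})$ |

We use three facts about MA⁴EG, from Algorithm 1 and equation (26) of Anonymous (2026). Here $\nu\in(0,1)$ is a parameter and $\ell_k=\|F(z_{k+1})-F(y_k)\|/\|z_{k+1}-y_k\|$.

1. Its first iteration has $y_0=z_0$, $z_1=z_0-h_0F(z_0)$, and $a_1\in z_0+\mathbb RF(z_1)$.
2. For $k\ge1$, its step sizes satisfy $h_k\le\nu/(\gamma\ell_0)$.
3. If $h_k\ell_k\le\nu$, then $a_{k+1}=a_k$.

## B Omitted Proofs

### B.1 Proof of Lemma 1

The envelope $\Lambda$ is convex and 1-smooth. Its gradient $g=(g_w,g_+)$ at $X=(w,\xi^+)$ satisfies $g\in\partial f(X-g)$. Consequently,

$$-qB\le g_+\le0,\qquad\|g_w\|\le qB/\sqrt T\le r/T\le\lambda.\tag{6}$$

The $(\zeta,u)$ part of $g$ is a nonnegative multiple of the $(\zeta,u)$ part of $X-g$, unless the latter is zero. In either case,

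$$g_{(\zeta,u)}=\omega\cdot(\zeta,u)\quad\text{for some }\omega\in[0,1].\tag{7}$$

*Convexity and smoothness.* The intervals $(s_j,s_j+\lambda)$ are disjoint, so $\sum_j\psi_\lambda(\zeta_p-s_j)$ is $\alpha$-smooth. As $Q\succeq I$, both $\phi$ and $\varphi$ are convex. The Lipschitz constant of $F$ is at most $CM\le\Omega^{p+1}\le L$.

*Error bound.* The quadratic terms and the bilinear coupling give a linear operator with all singular values at least 1. It suffices to show that the remaining terms of $\nabla\varphi(x)$ have total norm at most $\|x\|/2$.

- The term $\psi_\rho(\xi-\zeta_0)$ has gradient norm at most $2\alpha\|w\|$.
- The threshold sum has gradient norm at most $2\alpha s$, and its gradient vanishes when $\|w\|\le s/2$. It therefore contributes at most $4\alpha\|w\|$.
- The link gradient satisfies $\|g\|\le2q$. It vanishes unless $\|X-g\|\ge20q$, and $\|X-g\|\le\|X\|$ because $0$ minimizes $f$. Hence $\|g\|\le\|X\|/10$.

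These estimates are invariant under the scaling of the stages. Links of equal parity involve disjoint variables, so the total is at most $(6\alpha+\frac15)\|x\|=\|x\|/2$.

*Stages at rest.* If $|w|\ge r$ and $\xi^+=q$, then (6) shows that the bracket defining $f$ is at least $50q-3q-40q>0$ at $X-g$. Hence $g_+=-qB$. If moreover $w=w^\circ$, the maximum defining $|\cdot|$ at $X-g$ is attained only by the first coordinate, so $g_w=(qB/\sqrt T,0,0)$.

Thus, on a stage $i'$ with $i<i'<K$, the operator divided by $q^{i'}$ has components

$$1+\alpha\rho+qB/\sqrt T-B=0,\qquad Q\zeta^\circ-\alpha\rho e_0=0,\qquad Su^\circ+\theta v=0.$$

Here every $\psi_\lambda'$ equals $\alpha\lambda$, because $\zeta_p^\circ\ge c\rho\ge3s$ and $\langle v,u^\circ\rangle=0$. On stage $K$, the operator equals $Bq^K-Bq^K=0$. □

### B.2 Proof of Lemma 2

Divide the variables and operator components of stage $i$ by $q^i$, and drop the index $i$. By (6) and (7), at any point,

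$$\begin{aligned}
G_\xi&=\xi-Bb_-+\mathcal O(\rho),\\
G_\zeta&=Q\zeta-\alpha\rho b_0e_0+\Delta e_p+\mathcal O(\lambda),\\
G_{u_j}&=Su_j+\theta b_jv+\omega u_j,\qquad\|\omega u\|\le r/T.
\end{aligned}\tag{8}$$

Here $b_-\in[0,1]$ comes from the preceding link and is zero if $i=0$. The other inputs are

$$b_0=\frac{\psi_\rho'(\xi-\zeta_0)}{\alpha\rho}\in[0,1],\qquad b_j=\frac{\psi_\lambda'(\zeta_p-s_j+\langle v,u_j\rangle/\Omega)}{\alpha\lambda}\in[0,1],$$

and $\Delta$ is the derivative of the threshold sum with respect to $\zeta_p$.

Index the round from $k=0$ and put $t_k=\sum_{l<k}h_l\le T$. For $t\in[t_k,t_{k+1})$, let $b_-(t),b_0(t),\dots,b_M(t)$ be the values at $y_k$.

**Step 1: the tapes stay uniformly small.** Let $U$ be the maximum of $\|u_j\|_\infty$ over all $j$ and all query points of the round. By (4) and (8), every tape component of $G(y_k)$ and of $\widetilde F_k$ has sup norm at most $C\Omega(U+\theta)$. Taylor's formula and (4) give

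$$u_j(z_{k+1})=(1-h_k\omega)e^{-h_kS}u_j(\bar z_k)-\theta b_j(t_k)\int_0^{h_k}e^{-tS}v\,dt+\mathcal O\big(h_k^2\Omega^2(U+\theta)\big),\tag{9}$$

with $\omega$ evaluated at $y_k$ and the error measured in sup norm.

Without the error term, induction shows that the $k$-th iterate of (9) has the form

$$u'-\theta\int_0^{t_k}\beta(t)e^{-tS}v\,dt$$

for some function $0\le\beta(t)\le1$, where $u'$ is a convex combination of $0$ and translates of $u^\circ$. Its sup norm is at most $2\theta\|v\|_1$, since $\|u^\circ\|_\infty\le\theta\|v\|_1$.

The recursion does not amplify errors in sup norm. Including the predictors, we obtain

$$U\le2\theta\|v\|_1+C\eta T\Omega^2(U+\theta).$$

By (3), $U\le C\theta$. Therefore $|\langle v,u_j\rangle|/\Omega\le\lambda$ at every query point. At most three thresholds then contribute to $\Delta$, so $|\Delta|\le\lambda$. Also, for $j\ge1$,

$$\zeta_p\ge s_j+2\lambda\ \Rightarrow\ b_j=1,\qquad\zeta_p\le s_j-\lambda\ \Rightarrow\ b_j=0.\tag{10}$$

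**Step 2: a continuous comparison.** Let $\hat w(t)$ start from $w^\circ$. At each $t_k$ it jumps to $(1-\beta_k)\hat w+\beta_kw^\circ$, and between jumps it solves

$$\dot{\hat\xi}=-\hat\xi+Bb_-,\qquad\dot{\hat\zeta}=-Q\hat\zeta+\alpha\rho b_0e_0,\qquad\dot{\hat u}_j=-S\hat u_j-\theta b_jv.\tag{11}$$

Then $0\le\hat\xi\le B$. Positivity of $e^{-tQ}$ gives $0\le\hat\zeta\le\zeta^\circ$ entrywise, so jumps can only increase $\hat\zeta$.

Let $Z$ be the maximum of $\|\zeta\|$ at the query points. By (8), one iteration differs from the corresponding jump and flow of $\hat\zeta$ by $\mathcal O(h_k\lambda+h_k^2(Z+\rho))$. The flow contracts by $e^{-h_k}$, so the accumulated error is $\mathcal O(\lambda+\eta(Z+\rho))$. The same bound covers the predictors. It follows that $Z=\mathcal O(\rho)$ and that the error is $\mathcal O(\lambda)$.

Likewise, if $Z'$ is the maximum of $|\xi|$, the error in $\xi$ is $\mathcal O(\rho+\eta(Z'+1))$. Hence $Z'=\mathcal O(1)$ and this error is $\mathcal O(\rho)$. For $t\in[t_k,t_{k+1})$ and $z\in\{y_k,z_{k+1}\}$, we have shown

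$$|\xi(z)-\hat\xi(t)|\le C\rho,\qquad\|\zeta(z)-\hat\zeta(t)\|\le C\lambda.\tag{12}$$

For the tapes, repeat the expansion (9), this time keeping $h_k\omega u(y_k)$ as a separate error. Its Euclidean norm is at most $h_kr/T$. Translation preserves both norms, and $\|u_j(y_k)-u_j(z_{k+1})\|_\infty\le C\eta\Omega\theta$. Thus, for $z\in\{y_k,z_{k+1}\}$,

$$\hat u(t_{k+1}^-)=u(z)+E+E',\qquad\max_j\|E_j\|_\infty\le C\theta/\Omega,\qquad\|E'\|\le r.\tag{13}$$

**Step 3: a failure would leave most tapes nearly empty.** The lemma holds at the starting point. Suppose that $|w|<r$ at $y_k$ or at $z_{k+1}$. Discard all later iterations, and put $t_*=t_{k+1}$. By (12),

$$\hat\xi(t_*)\le C\rho,\qquad\|\hat\zeta(t_*)\|\le r+C\lambda\le s.$$

Call tape $j$ *quiet* if $\|\hat u_j(t_*)\|_\infty\le\theta/10$. By (4) and (13), each other tape has $\|u_j(z)+E_j'\|\ge\theta/(20\sqrt\Omega)$. Since $\|u(z)+E'\|\le2r$, at most $Cr^2\Omega/\theta^2\le CT$ tapes are not quiet. We will show that at most $CT$ tapes are quiet. This contradicts $M=\Omega T$.

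Extend the comparison to all real times. For $t<0$, set $\hat w=w^\circ$ and $b_0=\dots=b_M=1$. For $t\ge t_*$, set every input to zero and solve (11) without jumps. By (10), (12), and the preceding bounds, for all $t\in\mathbb R$ and $j\ge1$,

$$\begin{aligned}
b_0(t)<1&\ \Rightarrow\ \hat\xi(t)\le C\rho,\\
b_j(t)<1&\ \Rightarrow\ \hat\zeta_p(t)\le s_j+C\lambda\le3s,\\
b_j(t)>0&\ \Rightarrow\ \hat\zeta_p(t)\ge s_j-C\lambda.
\end{aligned}\tag{14}$$

**Step 4: a small filter output forces weak anchoring.** We claim that

$$\hat\zeta_p(t)\le3s\quad\Longrightarrow\quad\sum_{t_l\in[t-5,t-3]}\beta_l\le C\rho.\tag{15}$$

If $b_0=1$ throughout $[t-2,t-1]$, positivity would give

$$\hat\zeta_p(t)\ge\alpha\rho\int_1^2\langle e_p,e^{-\tau Q}e_0\rangle\,d\tau\ge c\rho>3s.$$

So (14) provides $t'\in[t-2,t-1]$ with $\hat\xi(t')\le C\rho$. On the other hand, $\dot{\hat\xi}\ge-\hat\xi$ between jumps. Induction over the jumps gives

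$$\hat\xi(t')\ge e^{-4}\Big(1-\prod_{t_l\in[t-5,t-3]}(1-\beta_l)\Big).$$

Together with $\prod(1-\beta_l)\le e^{-\sum\beta_l}$, this proves (15).

**Step 5: a quiet tape forces frequent switching.** Fix a quiet tape $j$, and define

$$g(t)=(1-b_j(t))\prod_{t<t_l<t_*}(1-\beta_l).$$

Then $0\le g\le1$, with $g=0$ before time $0$ and $g=1$ after $t_*$. Solving (11) gives

$$\hat u_j(t_*)=u^\circ+\theta\int_0^{t_*}g(\tau)e^{-(t_*-\tau)S}v\,d\tau.$$

Since $v$ is even and has mean zero, $u^\circ(\tau)=\theta\int_\tau^{2T}v$. Evaluating the tape at position $t_*-t$ therefore gives

$$\big[\hat u_j(t_*)\big](t_*-t)=\theta\int_{-2T}^{2T}g(t+\tau)v(\tau)\,d\tau\qquad(-T\le t\le2T).$$

The integral differs from $(g*V_\Omega-g*V_1)(t)$ by at most $2\int_{|\tau|>T}|V|$. Outside $[-T,2T]$, the difference of the two convolutions is itself bounded by this quantity. As the tape is quiet and $T$ is large,

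$$\|g*V_\Omega-g*V_1\|_\infty\le1/8.$$

The function $g*V_1$ is $C$-Lipschitz, with limits $0$ at $-\infty$ and $1$ at $+\infty$. Let $\bar t$ be the last time at which it equals $1/2$. For a constant $c_0\in(0,1]$ and $I_j=[\bar t,\bar t+c_0]$, we get

$$g*V_\Omega\ge3/8\ \text{ on }[\bar t,\infty),\qquad g*V_\Omega\le3/4\ \text{ on }I_j.\tag{16}$$

Choose $\ell=C/\Omega$ with $\int_{|\tau|>\ell/2}|V_\Omega|\le1/10$. By the first bound in (16), $g$ cannot vanish throughout an interval of length $\ell$ in $[\bar t,\infty)$. Each such interval therefore contains a time with $b_j<1$.

Apply (14) and (15) at such a time in $[t+4,t+5]$. This gives

$$\sum_{t_l\in[t,t+1]}\beta_l\le C\rho\qquad\text{for every }t\ge\bar t.\tag{17}$$

The product in the definition of $g$ is thus at least $1-CT\rho=1-C\Omega^{-2}$ on $[\bar t,\infty)$. If $b_j$ vanished throughout a subinterval of $I_j$ of length $\ell$, then $g*V_\Omega\ge9/10-C\Omega^{-2}$ at its midpoint. This contradicts (16).

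Hence every subinterval of $I_j$ of length $\ell$ contains a time with $b_j<1$ and a time with $b_j>0$. In particular, $I_j\subset[-1,T+1]$.

**Step 6: frequent switching pins the filter output.** On $I_j$, solve the filter equation in (11) from $\hat\zeta(\bar t)$ without jumps. Call the solution $\tilde\zeta$, and put $\chi=\tilde\zeta_p$. Each omitted jump has norm at most $\rho\beta_l$. By (17),

$$|\chi-\hat\zeta_p|\le C\rho^2=C\lambda\quad\text{on }I_j.$$

Because $Q$ is tridiagonal, $\langle e_p,Q^me_0\rangle=0$ for $m<p$. It follows that $\chi$ is $C^p$, with $\chi^{(m)}=\langle e_p,(-Q)^m\tilde\zeta\rangle$ for $m\le p$. In particular, $|\chi^{(p)}|\le C\rho$.

By Step 5, (14), and continuity, each subinterval of $I_j$ of length $\ell$ contains a point where $|\chi-s_j|\le C\lambda$. Given $t\in I_j$, choose $p$ such points within distance $2p\ell$ of $t$ and at least $\ell$ apart. Lagrange interpolation with remainder gives

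$$|\chi(t)-s_j|\le C\lambda+C\rho\ell^p\le C\lambda,$$

where we used $\Omega^{-p}=\rho$. Thus $|\hat\zeta_p-s_j|\le C\lambda$ throughout $I_j$.

The thresholds are $\lambda$ apart, so each time belongs to $\mathcal O(1)$ of the intervals $I_j$. These intervals have length $c_0$ and lie in $[-1,T+1]$. There are therefore at most $CT$ quiet tapes, which is the contradiction sought in Step 3. □

### B.3 Proof of Theorem 1

We show by induction that all operator values from the first $i$ rounds vanish on stages $i,\dots,K$. The case $i=0$ is empty.

Suppose the claim holds for some $i<K$. Stages $i,\dots,K$ are then at rest throughout $\mathcal A_i$. Lemma 2 gives $|w_i|\ge rq^i$ at every query point of round $i+1$.

Apply Lemma 1 to these query points in order. At each one, the stages after $i$ are at rest, so the operator vanishes on them. By (2), they are still at rest at the next query point. This completes the induction.

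Every output consequently has $\xi_K=q^K$. Since $\|x^\circ\|\le2$, we obtain $\|\hat z\|\ge(q/2)^K\|z^\circ\|$. The last bound in (3) proves the theorem. □

### B.4 Proof of Theorem 2

It suffices to analyze one round. Replace $F$ by $F/(2L)$, so that $h=1$, $F$ is $\frac12$-Lipschitz, and $\|z-z^\star\|\le2\kappa\|F(z)\|$. Put $D=\|a-z^\star\|$. Constants in this proof are absolute. For every $w$,

$$\|z_{k+1}-w\|^2=\|\bar z_k-w\|^2-2\langle F(y_k),y_k-w\rangle-\|\bar z_k-y_k\|^2+\|z_{k+1}-y_k\|^2.\tag{18}$$

**Boundedness.** Let $D_k=\max\{D,\|z_k-z^\star\|\}$. The updates give

$$\|z_{k+1}-y_k\|\le\tfrac12\|z_k-y_k\|+\beta_k\|F(z_k)\|\le\tfrac12\|\bar z_k-y_k\|+\tfrac32\beta_kD_k.\tag{19}$$

Taking $w=z^\star$ in (18) and using monotonicity yields $D_{k+1}^2\le(1+\frac92\beta_k^2)D_k^2$. Since $\beta_k\le2/(k+1)$, we have $D_k\le CD$.

**The anchored half.** As in Boţ & Chenchene (2024), we follow a regularized residual. Define

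$$g_k=F(z_k)+\mu_k(z_k-a),\qquad P_k=\|z_k-a\|^2-D^2.$$

For $k<n_1$, abbreviate $\beta=\beta_k$, $d=z_k-z_{k+1}$, and $e=F(y_k)-F(z_{k+1})$. The updates give

$$z_k-y_k=(1-\beta)g_k,\qquad g^+:=F(z_{k+1})+\beta(z_{k+1}-a)=(1-\beta)d-e,$$

$$(1-\beta)\big(F(z_k)-F(z_{k+1})\big)=(1-\beta)(g_k-d+e)-\beta^2(z_k-a).$$

Take the inner product of the last identity with $2d$ and complete squares. Monotonicity gives

$$0\le(1-\beta)^2\|g_k\|^2-\|g^+\|^2+\beta^2(P_{k+1}-P_k)+\|e\|^2-\|z_{k+1}-y_k\|^2.$$

This is a rearrangement of the one-step relation (5) of Anonymous (2026).

Now $\|z_{k+1}-y_k\|\ge2\|e\|$, and $g_{k+1}=g^++\Delta_k(a-z_{k+1})$ with $\Delta_k=\beta_k-\mu_{k+1}=\mathcal O((k+1)^{-2})$. Expand $\|g_{k+1}\|^2$, using $2\langle d,a-z_{k+1}\rangle=P_{k+1}-P_k+\|d\|^2$ and Young's inequality for the term containing $e$. The result is

$$\|g_{k+1}\|^2\le(1-\beta_k)^2\|g_k\|^2+c_k(P_{k+1}-P_k)+\frac{C\|d\|^2}{(k+1)^2}+\frac{CD^2}{(k+1)^4},\tag{20}$$

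where

$$c_k=\beta_k^2+(1-\beta_k)\Delta_k=\frac{2(1-\beta_k)}{(k+1)(k+2)}.$$

Since $1-\beta_l\le e^{-\mu_l+\mu_l^2/2}$, the schedule also satisfies

$$\prod_{l=j}^{k-1}(1-\beta_l)\le C\Big(\frac{j+1}{k+1}\Big)^2\qquad(0\le j\le k\le n_1).\tag{21}$$

We use (20) twice. First, (19) gives $\|d\|\le\frac52\|g_k\|+CD/(k+1)^2$. Boundedness gives $\|d\|\le CD$ and $|P_{k+1}-P_k|\le CD\|d\|$. Since $1-\beta_k\ge1/3$, inequality (20) implies

$$\|g_{k+1}\|\le(1-\beta_k)\|g_k\|+CD/(k+1)^2.$$

By (21), the quantities $\|g_k\|$, $\|F(z_k)\|$, and $\|d\|$ are all at most $CD/(k+1)$. The error bound then gives

$$|P_k|\le CD\|z_k-z^\star\|\le C\kappa D^2/(k+1).$$

Second, put $W_k=c_k\prod_{l=k+1}^{n_1-1}(1-\beta_l)^2$. By (21), $W_k\le C(k+1)^2/n_1^4$. For $k\ge1$,

$$\frac{W_{k-1}}{W_k}=(1-\beta_{k-1})(1-\beta_k)\frac{k+2}k=1+\mathcal O(1/k).$$

Unroll (20) and sum by parts, using $P_0=0$:

$$\|g_{n_1}\|^2\le\frac{CD^2}{n_1^3}+W_{n_1-1}|P_{n_1}|+\sum_{k=1}^{n_1-1}|W_{k-1}-W_k|\,|P_k|\le\frac{C\kappa D^2}{n_1^3}.$$

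Because $\mu_{n_1}=0$, we have $g_{n_1}=F(z_{n_1})$. Therefore

$$R:=\|z_{n_1}-z^\star\|\le C(\kappa/n)^{3/2}D.\tag{22}$$

**The averaging half.** For $k\ge n_1$ we have $\beta_k=0$, and (18)–(19) give

$$\|z_{k+1}-w\|^2\le\|z_k-w\|^2-2\langle F(y_k),y_k-w\rangle-\tfrac34\|F(z_k)\|^2.\tag{23}$$

In particular, $\|z_k-z^\star\|\le R$ and $\|y_k-z^\star\|\le\frac32R$. Let $\bar y$ be the average of the last $n_2=n-n_1$ predictors. Summing (23) and using monotonicity gives the ergodic inequality of Nemirovski (2004),

$$2\langle F(w),\bar y-w\rangle\le\|z_{n_1}-w\|^2/n_2.$$

Choose $w$ with $w+2\kappa F(w)=\bar y$. It exists because $I+2\kappa F$ is Lipschitz and strongly monotone. Monotonicity gives $\|w-z^\star\|\le\|\bar y-z^\star\|\le\frac32R$. Hence $4\kappa\|F(w)\|^2\le25R^2/(4n_2)$, and

$$\|\bar y-z^\star\|\le\|\bar y-w\|+\|w-z^\star\|\le4\kappa\|F(w)\|\le5R\sqrt{\kappa/n_2}.$$

With (22), this gives $\|\bar y-z^\star\|\le C(\kappa/n)^2D$. □

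### B.5 Proof of Corollary 1

(a) Theorem 2 gives $N^\star\le CK\kappa\varepsilon^{-1/(2K)}$. Taking $w=z^\star$ in (23) shows that plain extragradient gives $N^\star=\mathcal O(\kappa^2\log(1/\varepsilon))$ in one round. These prove the upper bound.

For the lower bound, let $1\le b<\min\{1+t/(2K),2\}$. Choose $\delta$ with $b<2-\delta$ and $(b-1)(2+\delta)K<t$. Theorem 1 with $n=\lceil\kappa^b\rceil$ gives $N^\star>n$ for large $\kappa$.

(b) A $K$-round run with $N$ iterations can be cut into at most $K+N/n$ rounds of length at most $n$. Put $\vartheta=c_\delta(\kappa/n)^{2+\delta}$, and apply Theorem 1 with the largest integer $K'$ satisfying $\vartheta^{K'}>\varepsilon$. On the resulting problem, reaching accuracy $\varepsilon$ requires

$$K+\frac Nn\ge\frac{\log(1/\varepsilon)}{\log(1/\vartheta)}.\tag{24}$$

If $K'=0$, this holds trivially.

Take $\delta=1/2$ and $n=\lceil A'\kappa\rceil$, where $A'\ge1$ is fixed and $\kappa$ is large. If $N\le A\kappa\log(1/\varepsilon)$, then

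$$K\ge\Big(\frac c{\log(4A')}-\frac A{A'}\Big)\log(1/\varepsilon)$$

with $c>0$ absolute. The bracket is positive for large $A'$. The converse follows from Theorem 2 with $n$ a large constant multiple of $\kappa$. □

### B.6 Proof of Corollary 2

Use the problem behind (24), with $\delta/2$ in place of $\delta$, accuracy $2\varepsilon$, and $n=\lfloor\kappa^{2-\delta/2}\rfloor$. For large $\kappa$, we have $\vartheta\ge\kappa^{-3}$. By the computation in Appendix B.1, the only nonzero coordinate of $G(x^\circ)$ equals $B$. Hence $\|F(z^\circ)\|\le2$.

Append a primal coordinate $\tau$ with objective $L\tau^2/2$ and initial value 1. This preserves the constants $L$ and $\sigma$ and at most doubles the initial distance. The first iteration of MA⁴EG gives

$$\ell_0\ge\frac{L^2}{\sqrt{L^2+4}}\ge\frac L\gamma$$

for large $\kappa$. By Appendix A, all later iterations have $h_k\le\nu/L$. As $\ell_k\le L$, they all use the anchor $a_1$.

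Now discard the appended coordinate. Two rounds without iterations, at $z_0$ and at $z_1$, place both $z_1$ and $a_1$ in $\mathcal A_2$. The remaining iterations form a third round. If MA⁴EG reaches accuracy $\varepsilon$ in $N$ iterations, (24) therefore gives

$$3+\frac Nn\ge\frac{\log(1/(2\varepsilon))}{3\log\kappa}.$$

For $\varepsilon\le\kappa^{-20}$ and large $\kappa$, it follows that

$$N\ge\frac{n\log(1/\varepsilon)}{6\log\kappa}\ge\kappa^{2-\delta}\log(1/\varepsilon).\qquad\square$$
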